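\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fp}{\stackrel{p}{\rightarrow}}
\newcommand{\fd}{\stackrel{d}{\rightarrow}}

\begin{document}
\sloppy
\title[Whittle estimation for stable ARTFIMA time series]{A short proof of the limit law of the Whittle estimator for stable ARTFIMA time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Whittle estimator of a tempered fractional time series with $\alpha$-stable innovations converges at the rate $(n/\ln n)^{1/\alpha}$, and its limit is a ratio of independent stable variables. This paper gives a short, self-contained proof. Conditioning on the past reduces the limit theorem to a weak law of large numbers, so that neither point processes nor tail bounds for quadratic forms are needed. The proof covers all $0<\alpha<2$, innovations in the domain of normal attraction, and the whole unbounded parameter space.
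\end{abstract}

\maketitle

\section{Introduction}
The autoregressive tempered fractionally integrated moving average (ARTFIMA) model damps the power-law weights of the ARFIMA model by an exponential factor. Kabala and Sabzikar \cite{KS} studied it with $\alpha$-stable innovations and estimated its parameters by Whittle's method. Their main result \cite[Theorem 4.7]{KS} is the limit law of this estimator. Such laws were obtained earlier by Mikosch, Gadrich, Kl\"uppelberg and Adler \cite{MGKA} for ARMA models and by Kokoszka and Taqqu \cite{KT} for ARFIMA models, and \cite{KS} refers to \cite{MGKA} for the argument. The established proofs rest on a theorem of Davis and Resnick \cite{DR} about finitely many sample autocovariances of the innovations, which is derived from a point process limit and the tail behavior of products. The Whittle score involves all lags, so it must then be truncated and the remainder bounded separately. The most economical version of this step known to us is due to Can, Mikosch and Samorodnitsky \cite[Theorem 3.2]{CMS}, who combine the theorem of \cite{DR} with a tail inequality for stable quadratic forms.

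This paper gives a proof that uses none of these tools. Up to normalization and a negligible error, the score is $\sum_t Z(t)U(t)$, where $Z(t)$ is the innovation and $U(t)$ is a linear function of the past. If $Z(t)$ is standard symmetric stable, the conditional characteristic function of $Z(t)U(t)$ is $\exp(-|uU(t)|^\alpha)$. It is therefore enough to prove a weak law of large numbers for $\sum_t|U(t)|^\alpha$, and this treats all lags at once. The dependence between the score and its normalizer, and the end effects in the periodogram, are both removed by the Cauchy--Schwarz inequality. Such crude bounds suffice because of the logarithm in the rate. The only result on heavy tails that we quote is the classical description \eqref{tails} of the domain of normal attraction.

Section \ref{model} defines the model and compares its periodogram with that of the innovations. Section \ref{dependence} contains the limit theorem for $\sum_tZ(t)U(t)$. Section \ref{estimation} presents the consistency of the estimator and the main result, Theorem \ref{main}; Remark \ref{compare} records the corrections that the statement in \cite{KS} requires. The proofs are in the appendix, Section \ref{proofs}.

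\section{The ARTFIMA model and its innovations}\label{model}
In this section we fix the assumptions and reduce the periodogram of the data to that of the noise. Throughout, $0<\alpha<2$, the innovations $\{Z(t)\}_{t\in\mathbb Z}$ are i.i.d.\ copies of a variable $Z$ with characteristic function $\varphi$, and $S_n=(\sum_{t=1}^nZ^2(t))^{1/2}$. Integrals without limits are over $\omega\in[-\pi,\pi]$. The letter $K$ denotes constants that do not depend on $n$ or $t$.

\medskip
{\bf Assumption 1:} $n^{-1/\alpha}\sum_{t=1}^nZ(t)$ converges in distribution to the symmetric $\alpha$-stable ($S\alpha S$) law with characteristic function $e^{-\sigma^\alpha|u|^\alpha}$, $\sigma>0$.
\medskip

This is Assumption 4 of \cite{KS}. It holds for $S\alpha S$ innovations, and it does not require $Z$ to be symmetric. Let
\[
C_\alpha=\frac{1-\alpha}{\Gamma(2-\alpha)\cos(\pi\alpha/2)}\quad(\alpha\ne1),\qquad C_1=\frac2\pi .
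\]
The estimator is unchanged when the data are multiplied by a constant, so we always normalize $\sigma^\alpha=1/C_\alpha$. Assumption 1 then implies
\begin{equation}\label{tails}
1-\varphi(v)\sim C_\alpha^{-1}|v|^\alpha\quad(v\to0),\qquad
\PP(|Z|>x)\sim x^{-\alpha}\quad(x\to\infty);
\end{equation}
see \cite[Section 2.6]{IL}, and \cite[Property 1.2.15]{ST} for the constant. In particular $|1-\varphi(v)|\le K|v|^\alpha$ for all $v$, and $\PP(|Z|>x)\le Kx^{-\alpha}$ for all $x>0$. For consistency a weaker condition, Assumption 3 of \cite{KS}, is enough.

\medskip
{\bf Assumption 2:} $\EE|Z|^\delta<\infty$ for some $\delta\in(\alpha/2,1]$, and $1/S_n=O_p(n^{-1/\alpha})$.
\medskip

Assumption 1 implies Assumption 2. Indeed, all moments of order less than $\alpha$ are finite, and $\PP(S_n\le xn^{1/\alpha})\le\PP(|Z|\le xn^{1/\alpha})^n\to\exp(-x^{-\alpha})$.

Fix $p,q\ge0$. For $\beta=(\phi_1,\dots,\phi_p,d,\lambda,\theta_1,\dots,\theta_q)$ put $\Phi(z)=1-\sum_{j=1}^p\phi_jz^j$ and $\Theta(z)=1+\sum_{j=1}^q\theta_jz^j$. The parameter space $E$ is the open set of all $\beta$ for which $\lambda>0$, $d\notin\{-1,-2,\dots\}$, and $\Phi,\Theta$ have degrees $p,q$, no common zero, and no zero in $|z|\le1$. For $\beta\in E$ let
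\[
A_\beta(z)=\frac{\Theta(z)}{\Phi(z)}(1-e^{-\lambda}z)^{-d},\qquad g_\beta(\omega)=|A_\beta(e^{-i\omega})|^2 .
\]
The function $A_\beta$ is analytic and has no zeros in a disk of radius greater than one, and $A_\beta(0)=1$. Hence its Taylor coefficients decay geometrically, and the mean value property gives
\begin{equation}\label{logzero}
\int\log g_\beta=0 .
\end{equation}
A subscript $0$, as in $A_0,g_0,\Phi_0,d_0$, refers to the true parameter $\beta_0\in E$.

\begin{defn}
Write $A_0(z)=\sum_{j\ge0}a(j)z^j$. The {\it ARTFIMA time series} with parameter $\beta_0$ is $X(t)=\sum_{j\ge0}a(j)Z(t-j)$.
\end{defn}

Under Assumption 2 the series converges absolutely a.s., since $\sum_j\EE|a(j)Z|^\delta<\infty$. Let $\hat X_n(\omega)=\sum_{t=1}^nX(t)e^{-it\omega}$, define $\hat Z_n$ in the same way, and put
\begin{equation}\label{periodograms}
f_n=\frac{|\hat X_n|^2}{g_0S_n^2},\qquad
\tilde I_Z=\frac{|\hat Z_n|^2}{S_n^2}=1+2\sum_{k=1}^{n-1}r_n(k)\cos k\omega,
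\end{equation}
where $r_n(k)=S_n^{-2}\sum_{t=k+1}^nZ(t)Z(t-k)$. A ratio is set to zero if its denominator vanishes. We say that $f_n\to1$ {\it weakly} if $\int\psi f_n\to\int\psi$ for every continuous $2\pi$-periodic $\psi$.

\begin{prop}\label{whitening}
Let Assumption 2 hold.
\begin{itemize}
\item[(a)] $\int|f_n-\tilde I_Z|=O_p(n^{-1/\alpha})$.
\item[(b)] Every subsequence has a further subsequence along which, almost surely, $f_n\to1$ weakly.
\end{itemize}
\end{prop}

\section{Lagged products and dependence structure}\label{dependence}
This section contains the probabilistic part of the proof. Let $Y(0),Y(1),\dots$ be independent, with $Y(0)>0$ and
\begin{equation}\label{Y}
\EE e^{-sY(0)}=e^{-\Gamma(1-\alpha/2)s^{\alpha/2}},\qquad
\EE e^{iuY(k)}=e^{-|u|^\alpha/C_\alpha}\quad(k\ge1).
\end{equation}
In the notation of \cite{ST}, $Y(0)$ has the law $S_{\alpha/2}(C_{\alpha/2}^{-2/\alpha},1,0)$, and the other $Y(k)$ are $S\alpha S$ with scale $C_\alpha^{-1/\alpha}$. Given real numbers $c(k)$ with $\sum_{k\ge1}|c(k)|^{\alpha/2}<\infty$, define
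\[
U(t)=\sum_{k=1}^{t-1}c(k)Z(t-k),\qquad t\ge1 .
\]

\begin{lemma}\label{weaklaw}
Under Assumption 1,
\[
\frac1{n\ln n}\sum_{t=1}^n|U(t)|^\alpha\fp\sum_{k=1}^\infty|c(k)|^\alpha .
\]
\end{lemma}

\begin{theorem}\label{products}
Under Assumption 1,
\[
\Big(\frac{S_n^2}{n^{2/\alpha}},\ \frac1{(n\ln n)^{1/\alpha}}\sum_{t=1}^nZ(t)U(t)\Big)
\fd\Big(Y(0),\ \sum_{k=1}^\infty c(k)Y(k)\Big).
\]
\end{theorem}

\begin{rem}
The limit in Theorem \ref{products} is known. For finitely many lags it is due to \cite{DR}, where general regularly varying tails are treated. For $S\alpha S$ innovations, \cite{CMS} allows infinitely many lags under a weaker summability condition. Our contribution is its derivation from Lemma \ref{weaklaw}, which we have not seen elsewhere. The passage from conditional to unconditional transforms is the principle of conditioning, see Jakubowski \cite{J} and, for stable limits, \cite{EJV}; we include its short proof. Joint transforms of a sum and a sum of squares go back to \cite{LMRS}, see also \cite{MMW}. The truncation in the proof of Lemma \ref{weaklaw} is the classical one \cite[Section VII.7]{F}.
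\end{rem}

For completeness we also record the asymptotics of the co-difference \cite[Theorems 3.1 and 3.2]{KS}, with signs made explicit. They are not used later. The proof is by dominated convergence, as in \cite{KS}, but it is shortened by working with ratios of the exact weights. Let $F(x,y)=|x|^\alpha+|y|^\alpha-|x-y|^\alpha$. The co-difference of the ARTFIMA$(0,d,\lambda,0)$ series with $S\alpha S$ innovations of scale one is
\[
\tau(n)=\sum_{j=0}^\infty F(w_j,w_{n+j}),\qquad w_j=\frac{\Gamma(j+d)}{\Gamma(d)\,j!}e^{-\lambda j}.
\]

\begin{prop}\label{codifference}
Let $\lambda>0$ and $d\notin\{0,-1,-2,\dots\}$. As $n\to\infty$,
\begin{align*}
\frac{\tau(n)}{(e^{-\lambda n}n^{d-1})^\alpha}&\to\frac{|\Gamma(d)|^{-\alpha}}{1-e^{-\lambda\alpha}}&&\text{if }0<\alpha<1,\\
\frac{\tau(n)}{e^{-\lambda n}n^{d-1}}&\to\frac\alpha{\Gamma(d)}\sum_{j=0}^\infty e^{-\lambda j}\sgn(w_j)|w_j|^{\alpha-1}&&\text{if }1<\alpha<2 .
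\end{align*}
\end{prop}

\section{Parameter estimation}\label{estimation}
In this section we state the consistency and the limit law of the estimator. As in \cite{MGKA,KS}, the objective function is the weighted integral of the self-normalized periodogram,
\[
\sigma_n^2(\beta)=\frac1{\sum_{t=1}^nX^2(t)}\int\frac{|\hat X_n|^2}{g_\beta}.
\]

\begin{defn}
The {\it Whittle estimator} $\beta_n$ is any measurable choice of a minimizer of $\sigma_n^2$ over $E$. If there is no minimizer, $\beta_n$ is given an arbitrary fixed value in $E$.
\end{defn}

Let $\nabla$ denote the gradient in $\beta$, and put $h_\beta=g_0/g_\beta$,
\[
\W=\int(\nabla\log g_{\beta_0})(\nabla\log g_{\beta_0})',\qquad
b(k)=\frac1{2\pi}\int e^{-ik\omega}\,\nabla h_{\beta_0}(\omega)\,d\omega .
\]
Since $\nabla h_\beta=g_0\nabla(1/g_\beta)$, these are the matrix and the vectors of \cite[Theorem 4.7]{KS}. The limit law presupposes that $\W^{-1}$ exists and that the model determines its parameter.

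\medskip
{\bf Assumption 3:}
\begin{itemize}
\item[(3-a)] $\W$ is invertible.
\item[(3-b)] If $d_0$ is an integer, no $\beta\in E$ other than $\beta_0$ has $A_\beta=A_0$.
\end{itemize}

\begin{lemma}\label{regular}
Condition {\rm(3-a)} holds if and only if $d_0\ne0$ and $z_0:=e^{\lambda_0}$ is not a zero of $\Phi_0\Theta_0$.
\end{lemma}

Unlike the ARMA parameter space, $E$ is unbounded. The next lemma is deterministic, and it makes uniform convergence of the objective function unnecessary. Arguing along convergent subsequences of parameters, and then expanding the score, is the classical scheme of Hannan \cite{H}; see also \cite[Section 10.8]{BD}.

\begin{lemma}\label{compactness}
Let Assumption 3 hold, and let $f_n\ge0$ be any nonrandom integrable functions with $f_n\to1$ weakly. If $\tilde\beta_n\in E$ and $\limsup_n\int h_{\tilde\beta_n}f_n\le2\pi$, then $\tilde\beta_n\to\beta_0$.
\end{lemma}

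\begin{theorem}\label{consistency}
Under Assumptions 2 and 3, $\sigma_n^2$ attains its minimum on $E$ with probability tending to one. Moreover, with $\gamma(0)=\sum_{j\ge0}a^2(j)$,
\[
\beta_n\fp\beta_0\qquad\text{and}\qquad\sigma_n^2(\beta_n)\fp\frac{2\pi}{\gamma(0)} .
\]
\end{theorem}

\begin{theorem}\label{main}
Under Assumptions 1 and 3, with $Y(k)$ as in \eqref{Y},
\[
\Big(\frac n{\ln n}\Big)^{1/\alpha}(\beta_n-\beta_0)\fd4\pi\W^{-1}\frac1{Y(0)}\sum_{k=1}^\infty Y(k)b(k).
\]
\end{theorem}

\begin{rem}\label{compare}
\begin{itemize}
\item[(a)] Theorem \ref{main} is \cite[Theorem 4.7]{KS} with two misprints corrected. The convergence is in distribution rather than in probability, and the scale of $Y(0)$ is $C_{\alpha/2}^{-2/\alpha}$ rather than $C_{\alpha/2}^{-2}$.
\item[(b)] For non-integer $d_0$, Assumption 3 asks only for the inverse that appears in the limit. Condition (3-b) is not listed in \cite{KS}, where Lemma 4.5 asserts identifiability on all of $E$. It can fail, however. If $p=1$, $q=0$, $d=1$ and $\phi_1\in(0,1)\setminus\{e^{-\lambda}\}$, then interchanging $\phi_1$ and $e^{-\lambda}$ leaves the process unchanged. Both parameters satisfy (3-a), and no estimator can converge to both.
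\item[(c)] Theorem \ref{consistency} corresponds to \cite[Theorem 4.6]{KS}, which is stated with no condition on $\beta_0$. The example in (b) shows that some condition is needed. We make no claim about consistency when $\W$ is singular.
\end{itemize}
\end{rem}

\section{Appendix}\label{proofs}

{\it Proof of Proposition \ref{whitening}:}
We start from the usual identity for the Fourier transform of a filtered series (cf.\ \cite[Section 10.3]{BD}),
\[
\hat X_n(\omega)-A_0(e^{-i\omega})\hat Z_n(\omega)
=\sum_{j=0}^\infty a(j)e^{-ij\omega}\Big(\sum_{t=1-j}^{n-j}-\sum_{t=1}^n\Big)Z(t)e^{-it\omega}.
\]
At most $2j$ terms survive in the $j$th difference. Since $\delta\le1$, the supremum over $\omega$ of the modulus of the left side has $\delta$th moment at most $2\EE|Z|^\delta\sum_jj|a(j)|^\delta<\infty$. Dividing by $g_0^{1/2}S_n$ gives
\[
\varepsilon_n:=\sup_\omega\big|f_n^{1/2}-\tilde I_Z^{1/2}\big|=O_p(n^{-1/\alpha}).
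\]
By the Cauchy--Schwarz inequality $\int\tilde I_Z^{1/2}\le2\pi$. Hence $\int|f_n-\tilde I_Z|\le2\pi\varepsilon_n(2+\varepsilon_n)$, which is (a).

For $k\ge1$ we have $\EE|S_n^2r_n(k)|^\delta\le n(\EE|Z|^\delta)^2=o(n^{2\delta/\alpha})$, so $r_n(k)\fp0$. By (a) and \eqref{periodograms}, each Fourier coefficient of $f_n$ converges in probability to that of the constant $1$. From any subsequence, a diagonal argument extracts one along which all these coefficients converge a.s. Since $f_n\ge0$ and trigonometric polynomials are uniformly dense, (b) follows.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{weaklaw}:}
Let $N=n\ln n$ and $T_n=\sum_{t=1}^n|Z(t)|^\alpha$. By \eqref{tails}, replacing each summand by its minimum with $N$ changes $T_n$ with probability $O(n/N)=o(1)$. The modified sum has mean asymptotic to $n\ln N\sim N$ and variance $O(nN)=o(N^2)$. Hence $T_n/N\fp1$.

Since $\alpha/2<1$,
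\[
\big||x|^{\alpha/2}-|y|^{\alpha/2}\big|\le|x+y|^{\alpha/2}\le|x|^{\alpha/2}+|y|^{\alpha/2}.
\]
Squaring gives $\big||x+y|^\alpha-|x|^\alpha-|y|^\alpha\big|\le2|xy|^{\alpha/2}$, and then by induction
\[
\Big|\,\Big|\sum_kx_k\Big|^\alpha-\sum_k|x_k|^\alpha\Big|\le\sum_{j\ne k}|x_jx_k|^{\alpha/2}.
\]
Take $x_k=c(k)Z(t-k)$, $1\le k<t$. By independence, the right side has mean at most $(\EE|Z|^{\alpha/2}\sum_k|c(k)|^{\alpha/2})^2$. Summing over $t$, we obtain
\[
\sum_{t=1}^n|U(t)|^\alpha=\sum_{k=1}^{n-1}|c(k)|^\alpha T_{n-k}+O_p(n).
\]
For fixed $m<n$, the sum on the right lies between $T_{n-m}\sum_{k\le m}|c(k)|^\alpha$ and $T_n\sum_{k\ge1}|c(k)|^\alpha$. Divide by $N$, let $n\to\infty$, and then let $m\to\infty$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{products}:}
Fix $s\ge0$. For $1\le t\le n$ put
\[
v_t=\frac{U(t)}{(n\ln n)^{1/\alpha}},\qquad\xi_t=\exp\big(-sn^{-2/\alpha}Z^2(t)+iv_tZ(t)\big).
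\]
It suffices to prove
\begin{equation}\label{goal}
\EE\prod_{t=1}^n\xi_t\to e^{-\kappa},\qquad
\kappa=\Gamma(1-\alpha/2)s^{\alpha/2}+C_\alpha^{-1}\sum_{k=1}^\infty|c(k)|^\alpha .
\end{equation}
Indeed, applied to $uc(k)$ for all real $u$, this is the convergence of the joint Laplace--Fourier transforms. The cases $u=0$ and $s=0$ give tightness, and the joint transform identifies the limit.

We have
\begin{equation}\label{three}
\sum_{t=1}^n|v_t|^\alpha\fp\sum_{k=1}^\infty|c(k)|^\alpha,\qquad
\max_{t\le n}|v_t|\fp0,\qquad
\frac1{\sqrt n}\sum_{t=1}^n|v_t|^{\alpha/2}\fp0 .
\end{equation}
The first relation is Lemma \ref{weaklaw}. The second holds because $\sum_k|c(k)|<\infty$ and $\max_{1\le t\le n}|Z(t)|=O_p(n^{1/\alpha})$. In the third the mean is at most $K/\sqrt{\ln n}$, because $\EE|U(t)|^{\alpha/2}\le\EE|Z|^{\alpha/2}\sum_k|c(k)|^{\alpha/2}$.

Let $\eta_n=1-\EE\exp(-sn^{-2/\alpha}Z^2)$. By \eqref{tails} and dominated convergence,
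\begin{equation}\label{eta}
n\eta_n=\int_0^\infty se^{-sy}\,n\PP(Z^2>yn^{2/\alpha})\,dy\to\Gamma(1-\alpha/2)s^{\alpha/2}.
\end{equation}
Let $\mathcal F_t=\sigma(Z(1),\dots,Z(t))$ and $m_t=\EE(\xi_t\mid\mathcal F_{t-1})$, and note that $v_t$ is $\mathcal F_{t-1}$-measurable. Write $\xi_t=xy$ with $x=\exp(-sn^{-2/\alpha}Z^2(t))$ and $y=e^{iv_tZ(t)}$, so that
\[
1-\xi_t=(1-x)+(1-y)-(1-x)(1-y).
\]
Given $\mathcal F_{t-1}$, the mean of $(1-x)^2$ is at most $\eta_n$, and the mean of $|1-y|^2$ is $2\re(1-\varphi(v_t))\le K|v_t|^\alpha$. The Cauchy--Schwarz inequality therefore gives
\[
\big|(1-m_t)-\eta_n-(1-\varphi(v_t))\big|\le Kn^{-1/2}|v_t|^{\alpha/2}.
\]
Together with \eqref{tails}, \eqref{three} and \eqref{eta}, this yields
\[
\sum_{t=1}^n(1-m_t)\fp\kappa,\qquad\sum_{t=1}^n|1-m_t|=O_p(1),\qquad\max_{t\le n}|1-m_t|\fp0 .
\]
Put $P_t=m_1\cdots m_t$. Taking logarithms, we get $P_n\fp e^{-\kappa}$.

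It remains to remove the conditioning. The events $D_t=\{|P_t|\ge e^{-\kappa}/2\}$ belong to $\mathcal F_{t-1}$, and they decrease in $t$ because $|m_t|\le1$. Let $M_n$ be the product over $t\le n$ of the factors equal to $\xi_t/m_t$ on $D_t$ and to $1$ off $D_t$. Each factor has conditional mean one, so $\EE M_n=1$. Also $|M_n|\le2e^\kappa$, since $|\xi_t|\le1$. On $D_n$, whose probability tends to one, $\prod_t\xi_t=P_nM_n$. Thus $\prod_t\xi_t-e^{-\kappa}M_n$ is bounded and tends to zero in probability. Taking expectations proves \eqref{goal}.
\hfill$\Box$

\medskip
{\it Proof of Proposition \ref{codifference}:}
The $w_j$ are nonzero and $w_{j+1}/w_j\to e^{-\lambda}$. Hence $w_{n+j}/w_n\to e^{-\lambda j}$, and $|w_{n+j}/w_n|\le e^{-\lambda j/2}$ for all $j\ge0$ once $n$ is large. If $\alpha<1$, then $|F(x,y)|\le2|y|^\alpha$, and $F(x,y)/|y|^\alpha\to1$ as $y\to0$ for $x\ne0$. If $\alpha>1$, then $|F(x,y)|\le K|y|$ on bounded sets, and $F(x,y)/y\to\alpha\sgn(x)|x|^{\alpha-1}$. Apply dominated convergence to $\tau(n)/|w_n|^\alpha$ in the first case and to $\tau(n)/w_n$ in the second, and use $w_n\sim e^{-\lambda n}n^{d-1}/\Gamma(d)$.
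\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{regular}:}
We have $\log g_\beta=2\re\log A_\beta$ on the unit circle and $\log A_\beta(0)=0$. So $\W$ is singular exactly when the partial derivatives of $\log A_\beta$ at $\beta_0$, namely
\[
\frac{z^j}{\Phi_0(z)}\ \ (1\le j\le p),\quad\frac{z^j}{\Theta_0(z)}\ \ (1\le j\le q),\quad-\log\Big(1-\frac z{z_0}\Big),\quad\frac{d_0z}{z-z_0},
\]
are linearly dependent over $\mathbb R$. If $d_0=0$, the last function vanishes. If $z_0$ is a zero of $\Phi_0$ or $\Theta_0$, it is a combination of the first or the second group. In all other cases the functions are independent: the logarithm is not rational, and nontrivial combinations within the three rational groups have poles in three disjoint sets.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{compactness}:}
The hypotheses pass to subsequences, so it is enough to find one subsequence converging to $\beta_0$. Let $\Phi_n,\Theta_n,d_n,\lambda_n$ correspond to $\tilde\beta_n$, and put $\rho_n=e^{-\lambda_n}$ and $\mu_n=d_n\rho_n$. Then
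\[
A_{\tilde\beta_n}=\frac{\Theta_n}{\Phi_n}\exp(\mu_n\ell_{\rho_n}),\qquad
\ell_\rho(z)=-\frac{\log(1-\rho z)}\rho,\quad\ell_0(z)=z .
\]
The reciprocals of the zeros of $\Phi_n$ and $\Theta_n$ lie in the unit disk. Along a subsequence, therefore, $\rho_n\to\rho\in[0,1]$, $\mu_n\to\mu\in[-\infty,\infty]$, $\Phi_n\to\Phi$ and $\Theta_n\to\Theta$, where $\Phi$ and $\Theta$ are products of $p$ and $q$ factors $1-uz$ with $|u|\le1$. Identify $\omega$ with $z=e^{-i\omega}$, and let $\Omega$ be the unit circle without $1$ and the zeros of $\Phi\Theta$. On compact subsets of $\Omega$ we have $|\Phi_n/\Theta_n|\to|\Phi/\Theta|>0$ and $\ell_{\rho_n}\to\ell_\rho$ uniformly.

The function $\re\ell_\rho$ is positive near $z=1$ and negative near $z=-1$. If $\mu$ were infinite, $h_{\tilde\beta_n}$ would tend to infinity uniformly on some arc. As $f_n\to1$ weakly, this would force $\int h_{\tilde\beta_n}f_n\to\infty$. So $\mu$ is finite. Put $A=(\Theta/\Phi)\exp(\mu\ell_\rho)$ and $h=|A_0/A|^2$. For every continuous $0\le\chi\le1$ with compact support in $\Omega$,
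\[
\int\chi h=\lim_n\int\chi h_{\tilde\beta_n}f_n\le2\pi ,
\]
and hence $\int h\le2\pi$.

The function $G=\log(A_0/A)$ is a linear combination of $z$ and finitely many functions $\log(1-uz)$, $|u|\le1$. Its Taylor series has no constant term and has coefficients $O(1/k)$, and it converges to $G$ in $L^2$ of the circle. Since $\log h=2\re G$, we get $\int\log h=0$, so that $\int(h-1-\log h)\le0$. The integrand is positive unless $h=1$. Thus $\re G=0$ a.e.\ on the circle, all Taylor coefficients of $G$ vanish, and $A=A_0$.

Logarithmic differentiation now gives an identity of rational functions,
\begin{equation}\label{residues}
\frac{\Phi'}\Phi-\frac{\Theta'}\Theta-\frac\mu{1-\rho z}
=\frac{\Phi_0'}{\Phi_0}-\frac{\Theta_0'}{\Theta_0}+\frac{d_0}{z-z_0}.
\end{equation}
By Lemma \ref{regular}, $d_0\ne0$ and the three terms on the right have disjoint sets of poles. Comparing residues, we see that every zero $\zeta$ of $\Phi_0$ with $\rho\zeta\ne1$ is a zero of $\Phi$ of at least the same order. The same holds for $\Theta_0$ and $\Theta$.

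If $\rho z_0=1$, this applies to all zeros of $\Phi_0$ and $\Theta_0$. Since $\deg\Phi\le p$ and $\deg\Theta\le q$, we get $\Phi=\Phi_0$ and $\Theta=\Theta_0$, and then $\mu/\rho=d_0$ by \eqref{residues}. So the subsequence converges to $\beta_0$.

Suppose that $\rho z_0\ne1$. The residues at $z_0$ show that $d_0$ is an integer, necessarily positive, and that $\Phi$ vanishes at $z_0$ to order at least $d_0$. As $\deg\Phi\le p$, at least $d_0$ of the $p$ zeros of $\Phi_0$ must then equal $1/\rho$; in particular $0<\rho<1$. Interchanging the factor $(1-\rho z)^{d_0}$ of $\Phi_0$ with the tempering factor $(1-z/z_0)^{d_0}$ produces a second $\beta\in E$ with $A_\beta=A_0$. This contradicts (3-b).
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{consistency}:}
Let $f_n$ be as in \eqref{periodograms}, and put $Q_n(\beta)=\int h_\beta f_n$. By Parseval's identity,
\[
\sigma_n^2(\beta)=\frac{2\pi Q_n(\beta)}{\int g_0f_n}.
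\]
By Proposition \ref{whitening}(b) and the subsequence criterion for convergence in probability, we may argue at a fixed outcome for which $f_n\to1$ weakly. Then $\int g_0f_n\to2\pi\gamma(0)>0$ and $Q_n(\beta_0)\to2\pi$. By Lemma \ref{compactness}, any closed ball in $E$ centered at $\beta_0$ contains the set $\{\beta\in E:Q_n(\beta)\le Q_n(\beta_0)\}$ for all large $n$. So the continuous function $Q_n$ attains its minimum over $E$, and $\beta_n\to\beta_0$. Finally $h_{\beta_n}\to1$ uniformly, which gives $Q_n(\beta_n)\to2\pi$ and $\sigma_n^2(\beta_n)\to2\pi/\gamma(0)$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{main}:}
By Theorem \ref{consistency}, with probability tending to one $\beta_n$ minimizes $Q_n$ and lies in a ball in $E$ centered at $\beta_0$. On this event
\begin{equation}\label{taylor}
0=\nabla Q_n(\beta_0)+H_n(\beta_n-\beta_0),\qquad
H_n=\int_0^1\nabla^2Q_n\big(\beta_0+u(\beta_n-\beta_0)\big)\,du .
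\end{equation}
The function $\nabla^2h_\beta(\omega)$ is jointly continuous, so Proposition \ref{whitening}(b) and consistency give $H_n\fp\int\nabla^2h_{\beta_0}$. Since $h_{\beta_0}=1$,
\[
\nabla^2h_{\beta_0}=(\nabla\log g_{\beta_0})(\nabla\log g_{\beta_0})'-\nabla^2\log g_{\beta_0}.
\]
The last term has integral zero by \eqref{logzero}. Hence $H_n\fp\W$.

The function $\nabla h_{\beta_0}=-\nabla\log g_{\beta_0}$ is even, periodic and real analytic in $\omega$, and it has integral zero by \eqref{logzero}. It therefore equals $2\sum_{k\ge1}b(k)\cos k\omega$, with real and geometrically decaying $b(k)$. By Proposition \ref{whitening}(a) and \eqref{periodograms},
\begin{align*}
\nabla Q_n(\beta_0)&=4\pi\sum_{k=1}^{n-1}b(k)r_n(k)+O_p(n^{-1/\alpha})\\
&=\frac{4\pi}{S_n^2}\sum_{t=1}^nZ(t)\sum_{k=1}^{t-1}b(k)Z(t-k)+O_p(n^{-1/\alpha}).
\end{align*}
Multiply by $(n/\ln n)^{1/\alpha}=n^{2/\alpha}/(n\ln n)^{1/\alpha}$. The error becomes $O_p((\ln n)^{-1/\alpha})$. Theorem \ref{products}, applied with $c(k)=\mathbf u'b(k)$ for each $\mathbf u\in\mathbb R^{p+q+2}$, and the Cram\'er--Wold device give
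\[
\Big(\frac n{\ln n}\Big)^{1/\alpha}\nabla Q_n(\beta_0)\fd\frac{4\pi}{Y(0)}\sum_{k=1}^\infty Y(k)b(k).
\]
This limit has a symmetric law, so the theorem follows from \eqref{taylor} and Slutsky's lemma.
\hfill$\Box$

\end{document}
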